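\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{\mathcal{R}}
\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\EVaR}{\operatorname{EV@R}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}
\title{EXP-hardness of long-horizon risk-averse\\ linear-quadratic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a nested coherent risk measure, the value function of a linear-quadratic problem is a Riccati quadratic plus a convex Lipschitz residual. We determine how hard it is to compute. Fix any law-invariant coherent risk measure that differs from the expectation and is finite on the square of a normal variable. For unconstrained, time-invariant, single-input systems with Gaussian noise, we prove that it is EXP-hard to find the sign of the optimal input, or the optimal value up to an additive error of one. This holds for the discounted infinite-horizon problem and for the finite-horizon problem, with the discount factor or the horizon written in binary. Hence no deterministic polynomial-time algorithm exists, and this conclusion rests on no complexity conjecture. The proof shows that these regulators simulate games against nature of exponential length. For horizons written in unary, we show that approximating the value within an absolute constant factor is PSPACE-hard. Unless the polynomial hierarchy collapses, there are also instances on which the optimal controller beats LQR by a constant factor, while controllers of polynomial size gain an arbitrarily small fraction. For the average value-at-risk and power-bounded dynamics, we give matching upper bounds for both finite-horizon problems.
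\end{abstract}

\section{Introduction}

\textbf{Motivation and problem statement.}
A linear-quadratic (LQ) regulator can be designed for a very large plant, because the design reduces to a Riccati equation. Slow modes, or a discount factor close to one, add little to the effort. Nested risk measures \cite{Rus} are the standard time-consistent way of adding aversion to large costs, and one would like to use them at a comparable price.

Sopasakis and Vlahakis \cite{SV} showed that much of the classical solution remains. For law-invariant coherent risk measures and symmetric noise, the value functions are
\begin{equation}\label{eq:structure}
V_j^\star(x)=x^\intercal P_jx+r_j(x),
\end{equation}
where $P_j$ is the usual Riccati matrix and $r_j$ is convex, even and globally Lipschitz. They approximate $r_j$ by seminorms, supporting hyperplanes and convex networks. The first two approximations have uniform error bounds, but these bounds cannot be made as small as one wishes. The authors ask whether \eqref{eq:structure} leads to tractable controllers with guarantees, and they leave the cost of finer constructions open. The problem looks benign: it is convex, it has no constraints, and its noise may be independent and Gaussian.

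We show that no method can solve it to a prescribed accuracy in polynomial time, whichever risk-averse measure of this class is chosen. The mechanism is as follows. Over many steps, the risk measure lets an adversary steer the average of the noise anywhere in an interval. We design the cost so that the adversary uses this freedom to run a clocked digital machine in the slow modes of the plant. The controller bets against the adversary, and its bets make certain bits of the machine behave as fair coins. A machine with free choices and fair coins can play any game against nature, and the residual in \eqref{eq:structure} has to contain the value of that game.

\textbf{Related work.}
Some departures from risk neutrality keep the LQ problem solvable. Examples are the exponential criterion \cite{Jac} and Wasserstein ambiguity about independent noise laws \cite{Tas}. A computable upper bound for a static CVaR criterion is given in \cite{CL}. General multistage problems are often treated by stochastic dual dynamic programming, whose iteration complexity is studied in \cite{Lan,Lec}. These works give algorithms or analyze a particular one. We are not aware of an earlier hardness result for the problem of \cite{SV}.

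Hardness results in control are surveyed in \cite{BT}. Two-stage stochastic linear programming is \#P-hard \cite{DS,HKW}, and the multistage version was shown to be PSPACE-hard in \cite{DS} when the probabilities depend on the decisions. Exact EXP-completeness results are known for Markov decision processes described by logical rules \cite{Lit}, and for explicit ones with a binary horizon \cite{Bal}. In these results the hard instance is written into constraints or transition probabilities. Risk-neutral LQ control becomes BQP-hard when the state dimension is exponential and the matrices are described by circuits \cite{Wang}. Our problem has explicit matrices, no constraints and a fixed noise law, and its optimal value is needed to polynomially many digits only.

Our reductions start from two theorems on games against nature \cite{Pap}, due to Goldwasser, Kalai and Rothblum \cite{GKR} and to Condon, Feigenbaum, Lund and Shor \cite{CFLS}. Several tools are also borrowed. Enforcing fairness by betting is the viewpoint of \cite{ShV}. Two registers driven by a clock are used to simulate machines by analog systems in \cite{Bra}. Quadratic penalties for logic gates go back to \cite{Ros}, and sets with distinct differences are used for circulant instances in \cite{CGV}. Lemma~\ref{lem:lln}(i) is a law of large numbers for sublinear expectations of the kind found in \cite{FPSS}.

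\textbf{Contributions.}
For every risk measure satisfying Assumption~\ref{ass} below, we prove the following.
(i) A time-invariant Gaussian LQ problem can simulate any game against nature given by a circuit, with a state dimension that does not grow with the length of the game (Theorem~\ref{thm:sim}).
(ii) The optimal input and value are therefore EXP-hard to approximate when the horizon or the discount factor is written in binary (Theorem~\ref{thm:main}).
(iii) With a unary horizon, approximating the value within a constant factor is PSPACE-hard. Unless the polynomial hierarchy collapses, small controllers cannot in the worst case recover the advantage of the optimal one over LQR (Theorem~\ref{thm:short}).
For $\AVaR$ we also show that the two finite-horizon lower bounds are tight (Proposition~\ref{prop:upper}).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $(t)_+=\max\{t,0\}$. The variable $Z$ is standard normal with distribution function $\Phi$, and $F_X^{-1}$ is the quantile function of $X$. The classes $\EXP$, $\PSPACE$, $\Sigma_2^p$ and $\mathsf{P/poly}$ are as in \cite{AB}. The size of an instance is the length of its description. The symbol $O(\cdot)$ hides absolute constants.

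\section{Problem statement}

\subsection{Risk measures}
We consider risk measures of the form
\begin{equation}\label{eq:kusuoka}
\rho(X)=\sup_{h\in\mathcal H}\int_0^1h(t)F_X^{-1}(t)\,\mathrm dt,
\end{equation}
where $\mathcal H$ is a nonempty set of nonnegative, nondecreasing functions with integral one. Every proper, lower semicontinuous, law-invariant coherent risk measure on an atomless $\mathcal L^p$ space has this form \cite{Kus,SDR}, and so does $\EVaR$ \cite{AP}. Such a $\rho$ is monotone, translation equivariant, positively homogeneous and subadditive, and $\rho\ge\E$. Put
\[
\kappa=\rho(Z),\qquad \nu=\rho(Z^2).
\]

\begin{assumption}\label{ass}
The risk measure has the form \eqref{eq:kusuoka}, it is not the expectation, and $\nu<\infty$.
\end{assumption}

The second condition says that some $h\in\mathcal H$ is not constant, which is equivalent to $\kappa>0$. The assumption holds for $\AVaR_\alpha$ and $\EVaR_\alpha$ with any $\alpha\in(0,1)$. We regard $\rho$ as fixed. Our reductions use only fixed rational bounds on $\kappa$ and $\nu$.

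\subsection{Risk-averse optimal control}
Consider the system
\[
x_{k+1}=Ax_k+Bu_k+Eg_k,\qquad x_k\in\R^{n_x},
\]
where the $g_k$ are independent $\mathcal N(0,I)$ vectors and $E$ is a positive diagonal matrix. The stage cost is $\ell(x,u)=x^\intercal Qx+u^\intercal Ru$, with $Q\succeq0$ and $R\succ0$. For $\gamma\in(0,1]$ and $P_f\succeq0$, let $V_0^\star(x)=x^\intercal P_fx$ and
\begin{equation}\label{eq:dp}
V_{j+1}^\star(x)=\min_u\bigl\{\ell(x,u)+\gamma\rho[V_j^\star(Ax+Bu+Eg)]\bigr\}.
\end{equation}
The $V_j^\star$ are convex, and the unique minimizer in \eqref{eq:dp} is denoted by $\pi_{j+1}^\star(x)$. The case $\gamma=1$ is the problem of \cite{SV}.

An \emph{instance} consists of rational data $(A,B,E,Q,R,P_f,\gamma,x)$ and a horizon $N$. We always require $\|A^k\|\le n_x$ for all $k\ge 0$. If $\gamma<1$ and $P_f=0$, we allow $N=\infty$. The $V_j^\star$ then increase to a finite convex function $V_\infty^\star$. By monotone convergence this function is a fixed point of \eqref{eq:dp}, and it defines the stationary feedback $\pi_\infty^\star$.

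For a function $X$ of $g_0,\dots,g_{N-1}$, the nested risk $\NR[X]$ is obtained by applying $\rho$ with respect to $g_{N-1}$, then $g_{N-2}$, and so on. It inherits the four coherence properties of $\rho$. By dynamic programming \cite{Rus}, $V_N^\star(x)$ is the minimum of the nested risk of the total discounted cost over all inputs $u_k=u_k(g_0,\dots,g_{k-1})$. From $(X+Y)^2\le(1+t)X^2+(1+1/t)Y^2$ for $t>0$ we get
\begin{equation}\label{eq:mink}
\NR[(X+Y)^2]^{1/2}\le\NR[X^2]^{1/2}+\NR[Y^2]^{1/2}.
\end{equation}

The next lemma is the only other information about $\rho$ that the lower bounds use. It is proved in the Appendix.

\begin{lemma}[Bounds on the nested risk]\label{lem:lln}
Let Assumption~\ref{ass} hold, and let $Z_k$ be the first coordinate of $g_k$.
\begin{enumerate}[label=(\roman*)]
\item For all real $a_0,\dots,a_{N-1}$,
$\NR\bigl[(|\sum_ka_kZ_k|-\kappa\sum_k|a_k|)_+^2\bigr]\le\nu\sum_ka_k^2$.
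\item There are laws on $\R$, with second moment at most $\nu$ and with mean $\kappa'\le\kappa$ arbitrarily close to $\kappa$, that have the following property. Given signs $\varsigma_k$, let $\E_\varsigma$ be the expectation when each $\varsigma_kZ_k$ has this law, the other coordinates are standard normal, and all are independent. Then $\NR[X]\ge\E_\varsigma[X]$ for every $X\ge0$.
\end{enumerate}
\end{lemma}

\section{Complexity of the value functions and feedback laws}

\begin{theorem}[Intractability]\label{thm:main}
Let Assumption~\ref{ass} hold. Consider single-input instances in either of two settings:
\begin{enumerate}[label=(\alph*)]
\item $\gamma=1$, and $N$ is finite and written in binary;
\item $N=\infty$, and $\gamma<1$ is written in binary.
\end{enumerate}
In each setting the following tasks are $\EXP$-hard:
\begin{enumerate}[label=(\roman*)]
\item finding the sign of $\pi_N^\star(x)$, given that $|\pi_N^\star(x)|\ge1$ and $R\ge2$;
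\item computing $V_N^\star(x)$ with additive error at most $1$ (here the reduction makes two queries).
\end{enumerate}
In particular, there is $c_0>0$ such that every deterministic algorithm for either task takes more than $2^{s^{c_0}}$ steps on infinitely many instances, where $s$ is the size of the instance.
\end{theorem}

The objective in \eqref{eq:dp} exceeds its minimum by at least $R(u-\pi_N^\star(x))^2$. In (i), every input that comes within $1$ of this minimum therefore has the correct sign, so nearly greedy inputs are as hard to find as the optimal one. In contrast, for $\rho=\E$ setting (b) is solved by an algebraic Riccati equation, or by the equivalent linear matrix inequality, in polynomial time.

We deduce Theorem~\ref{thm:main} from a simulation theorem. A \emph{circuit game} with $T$ rounds has states $s\in\{0,1\}^{n_s}$ and an input string $\iota$. Two bits of each state record a coin $z(s)\in\{\pm1\}$ and a reward $\psi(s)\in\{0,1\}$. A Boolean circuit with arguments $(s,s',\iota)$ decides whether $s'$ belongs to the successor set $\mathcal S(s)$. We require that $\mathcal S(s)$ contain states with either coin. We also require that every path $s_0,s_1,\dots$, from any state, have at most one index $t\ge1$ with $\psi(s_t)=1$, and that this index be at most $T$.

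In each round a fair coin is tossed, and the player picks a successor that records it. The optimal expected reward $v(s)\in[0,1]$ satisfies
\begin{equation}\label{eq:game}
v(s)=\tfrac12\bigl(v_{+1}(s)+v_{-1}(s)\bigr),\qquad
v_z(s)=\max\{\psi(s')+v(s'):s'\in\mathcal S(s),\ z(s')=z\}.
\end{equation}
The game starts at the zero state. Define
\[
M(y)=\max\{v_{+1}(0)+y,\ v_{-1}(0)-y\}.
\]

\begin{theorem}[Simulation]\label{thm:sim}
Let Assumption~\ref{ass} hold, fix $\varepsilon>0$, and fix setting (a) or (b). Given a circuit game, one can compute, in time polynomial in the size of its circuit and in $\log T$, an integer $L$ and a single-input instance with initial state $x^\iota$. Only $x^\iota$ depends on $\iota$, and the dimension does not depend on $T$. There is a coordinate vector $e$ such that
\begin{enumerate}[label=(\roman*)]
\item $Ae=B=-e$, and $\ell(x^\iota+ye,u)=\ell(x^\iota,0)+qy^2+Ru^2$ for some $q\ge0$;
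\item for all $|y|\le\kappa$,
\[
\bigl|V_N^\star(x^\iota+ye)-V_N^\star(x^\iota)-\kappa^2L\,[M(y/\kappa)-M(0)]\bigr|\le\varepsilon\kappa^2L.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:sim} proves this theorem. We also need the following consequence of \cite{GKR}, which is derived in the Appendix.

\begin{lemma}[Hard games]\label{lem:games}
For each language in $\EXP$ and each $n$, one can compute in time polynomial in $n$ a circuit game with inputs $\iota\in\{0,1\}^n$ and with $\log T$ polynomial in $n$, such that $v_{-1}(0)=3/4$, and $v_{+1}(0)=1$ if $\iota$ is in the language, while $v_{+1}(0)\le1/2$ otherwise.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sim} with $\varepsilon=1/32$ to the game of Lemma~\ref{lem:games}. For $|y|\le1/8$ we have $M(y)-M(0)=y$ if $\iota$ is in the language, and $M(y)-M(0)=-y$ otherwise.

Let $\widehat\kappa\in[\kappa,2\kappa]$ be rational. The difference $V_N^\star(x^\iota+\widehat\kappa e/16)-V_N^\star(x^\iota)$ is at least $\kappa^2L/32$ in the first case, and at most $-\kappa^2L/32$ in the second. Multiplying $Q$ and $R$ by a large enough constant proves (ii).

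For (i), Theorem~\ref{thm:sim}(i) gives $V_N^\star(x^\iota+ye)=\ell(x^\iota,0)+qy^2+\varphi(y)$, where
\[
\varphi(y)=\min_u\{Ru^2+\Theta(y+u)\}
\]
and $\Theta$ is finite and convex. This Moreau envelope is convex and differentiable, with $\varphi'(0)=-2R\pi_N^\star(x^\iota)$. In the first case $\varphi(0)-\varphi(-\kappa/8)\ge3\kappa^2L/32$, so $\varphi'(0)\ge\kappa L/2$. In the second case $\varphi(0)-\varphi(\kappa/8)\ge3\kappa^2L/32$, so $\varphi'(0)\le-\kappa L/2$. Thus the sign of the optimal input decides the language, and its magnitude is at least $\kappa L/(4R)$.

Replace $(B,R)$ by $(tB,t^2R)$, with $t=\widehat\kappa L/(8R)$. This divides the optimal input by $t$, so its magnitude becomes at least $1$. Scaling both $Q$ and $R$ then gives $R\ge2$.

Finally, by the time hierarchy theorem \cite{AB}, some language in $\EXP$ is not decidable in time $O(2^n)$. The reduction increases sizes only polynomially, which gives the last assertion.
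\end{IEEEproof}

Only the initial state depends on $\iota$. Offline computation, such as training a network, therefore does not avoid the difficulty.

\begin{corollary}[Size of the feedback law]
Let Assumption~\ref{ass} hold and suppose $\EXP\not\subseteq\mathsf{P/poly}$. In each of the settings (a) and (b) there is a sequence of plants of polynomial size for which no Boolean circuits of polynomial size compute $\pi_N^\star$ with error at most $1/2$ at all rational states of polynomial length.
\end{corollary}

\begin{IEEEproof}
Use an $\EXP$-complete language in the preceding proof. Such circuits, applied to $x^\iota$, would decide it.
\end{IEEEproof}

\begin{remark}[Scope]
The hard instances have exponentially slow modes and an exponentially long effective horizon. The error of $1$ in Theorem~\ref{thm:main}(ii) is exponentially small relative to the value. Section~\ref{sec:short} shows what remains with short horizons and constant relative errors. These are worst-case results, and they are consistent with the accuracy reported in \cite{SV} on small, well-damped examples.
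\end{remark}

\section{Simulation of games against nature}\label{sec:sim}

We first study an idealized problem, in which an adversary chooses a vector of bits at every step. We then realize it by a time-invariant system with Gaussian noise. Throughout, $1/\varepsilon$ is a large integer. We obtain errors $O(\varepsilon)$, which suffices.

\subsection{An idealized problem}

\textbf{Words.} A \emph{word} $b\in\{0,1\}^{n_b}$ contains a clock bit $c$, two registers $S^0,S^1\in\{0,1\}^{n_s}$, a constant bit $1$, the string $\iota$, and the further bits listed below. The constant bit, the bits of $\iota$ and their duplicates are \emph{frozen}: they have these values in every word. A word is \emph{valid} if it satisfies the following conditions.
\begin{enumerate}[label=V\arabic*.]
\item If $c=0$, then $S^1\in\mathcal S(S^0)$. If $c=1$, then $S^0=S^1$.
\item Three bits satisfy $b_\psi=c\,\psi(S^1)$ and $b_\pm=c\,1\{z(S^1)=\pm1\}$.
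\item For each position $i$ of the two registers, two bits $(b_i^\uparrow,b_i^\downarrow)$ equal $(b_i,1-b_i)$ if $i$ belongs to $S^c$, and $(0,0)$ otherwise.
\item Further bits hold the gate values of a NAND circuit that checks V1--V3.
\item Each bit listed so far, except $b_+$ and $b_-$, equals its duplicate.
\end{enumerate}
Each triple $(c,S^0,S^1)$ satisfying V1 extends to exactly one valid word. Assign the sign $\chi_i=-1$ to $b_-$ and to the duplicates, and $\chi_i=1$ to the other bits. On valid words,
\[
\chi(b):=\textstyle\sum_i\chi_ib_i=c\,z(S^1).
\]

For a NAND gate with inputs $a,a'$ and output $1-o$, the integer $aa'-2ao-2a'o+3o$ is nonnegative, and it vanishes exactly when the gate is correct. Add these terms over all gates, add one minus the output of the circuit, and add the squared difference of each bit and its duplicate. Using $b_i^2=b_i$, we obtain a multilinear quadratic polynomial $\Xi(b)$. It takes nonnegative integer values and vanishes exactly on valid words. For $\mu\in[0,1]^{n_b}$, put
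\[
\Lambda(b,\mu)=\textstyle\sum_i\bigl[b_i^\uparrow(1-\mu_i)+b_i^\downarrow\mu_i\bigr]\ge0.
\]
For valid $b$, this equals $\|S^c(b)-S^c(\mu)\|_1$, where $S^c(\cdot)$ extracts the coordinates of register $c$.

\textbf{Clock.} Set
\[
\eta=\frac{\varepsilon^2}{T},\quad\omega=\eta^2,\quad\tau=\frac{\eta\omega^2}{n_b^2},\quad
K=\frac{2^7(n_b+1)}{\omega}+\frac{2^{10}n_s}{\tau},\quad\xi=\frac\eta K,\quad W=\frac K{\xi^2}.
\]
Let $L$ be a multiple of the integers $1/\omega$, $1/\tau$ and $1/\xi$, and put $L_0=\omega L$. Round $t\ge0$ consists of a waiting window $I_t$ followed by a pulse $J_t=[tL+L_0,\,tL+2L_0)$. Here $I_0=[0,L_0)$, and for $t\ge1$ the window $I_t$ fills the gap between $J_{t-1}$ and $J_t$. Let $c_k^*$ be $1$ on the pulses and $0$ elsewhere. The signal
\[
\sigma_k=\cos\frac{2\pi(k+\frac12-\frac32L_0)}{L}-\cos\pi\omega
=-2\sin\frac{\pi(k+\frac12-L_0)}{L}\,\sin\frac{\pi(k+\frac12-2L_0)}{L}
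\]
is positive exactly on the pulses. The product form shows that $|\sigma_k|\ge8\xi^2$, except at $4\xi L$ or fewer steps of each round.

For setting (a), take $\gamma=1$ and let the horizon end with round $T-1$. For setting (b), take $\gamma=1-\varepsilon/(TL)$ and let it end with any round $t\ge T-1$. Our estimates will be uniform in this choice. In both settings,
\begin{equation}\label{eq:weights}
\gamma^{TL}\ge1-\varepsilon,\qquad\frac1L\sum_{k<N}\gamma^k\le\frac T\varepsilon,\qquad\sum_t\gamma^{tL}\le\frac{2T}\varepsilon .
\end{equation}
An error of $O(\eta)$ per round therefore adds up to $O(\varepsilon)$. The ratio $\gamma^k/\gamma^{tL}$ lies in $[\frac12,2]$ during round $t$, and in $[1-2\omega,1]$ on $J_t$.

\textbf{Dynamics and payoff.} The adversary chooses words $b_k$, with clock bits $c_k$, and the controller chooses $u_k\in\R$. The \emph{memory} $\mu_k$ and the \emph{bet} $y_k$ evolve by
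\[
\mu_{k+1}=(1-\theta)\mu_k+\theta b_k,\quad\mu_0=0,\qquad y_{k+1}=y_k+u_k,
\]
where $\theta=1/(\tau L)$. For a parameter $\varrho\in[1,2]$, the controller pays $\mathcal G=L^{-1}\sum_{k<N}\gamma^kG_k$, where
\begin{equation}\label{eq:G}
G_k=\frac{b_{k,\psi}+y_k\chi(b_k)}{\omega}+\eta L^2u_k^2
-K\bigl(\Xi(b_k)+\Lambda(b_k,\mu_k)\bigr)-\varrho W|\sigma_k|\,1\{c_k\ne c_k^*\}.
\end{equation}

\begin{proposition}[Value of the idealized problem]\label{prop:ideal}
Let $|y_0|\le1$.
\begin{enumerate}[label=(\roman*)]
\item There is a rule that chooses $u_k$ from $b_0,\dots,b_{k-1}$ and ensures $|y_k|\le1$ and $\mathcal G\le M(y_0)+O(\varepsilon)$ for every sequence of words.
\item There is a random sequence of words, changing at most three times per round, such that $\E\mathcal G\ge M(y_0)-O(\varepsilon)$ whenever each $u_k$ is a square-integrable function of $b_0,\dots,b_k$ and of randomness independent of the words.
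\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) Let $s_t$ be the state obtained by rounding $S^0(\mu_k)$ at the first step of $I_t$. Thus $s_0=0$. The controller keeps the bet $y^{(0)}=y_0$ during round $0$. For $t\ge1$ it moves the bet, in equal increments during $I_t$, to
\[
y^{(t)}=-\tfrac12\bigl(v_{+1}(s_t)-v_{-1}(s_t)\bigr),
\]
and holds it there on $J_t$. Then $|u_k|\le4/L$, so the input costs $O(\eta)$ per round. Put $a_0=M(y_0)$ and $a_t=v(s_t)$ for $t\ge1$. These numbers are nonnegative, and by \eqref{eq:game},
\begin{equation}\label{eq:hedge}
\psi(s')+y^{(t)}z(s')+v(s')\le a_t\qquad\text{for all }s'\in\mathcal S(s_t).
\end{equation}

Define $\lambda_k=\Xi(b_k)+\Lambda(b_k,\mu_k)+1\{c_k\ne c_k^*\}$, and let $p_t$ be $1/L$ times the sum of $\lambda_k$ over round $t$. Call step $k$ \emph{clean} if $\lambda_k\le1/8$. At a clean step the word is valid and its clock bit is correct. Round $t$ has at most $8p_tL$ other steps.

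\emph{Claim: if $p_t\le\tau/(64n_s)$, then $s_{t+1}\in\mathcal S(s_t)$, and $S^1(b_k)=s_{t+1}$ at every clean step of $J_t$.}

Consider either window of round $t$, and call $S^{c_k^*}$ the held register. At step $k$, the held register of the memory moves by at most $\theta n_s\lambda_k$ in $\ell^1$ norm. Indeed, it moves by $\theta\Lambda(b_k,\mu_k)$ if the word is valid and its clock bit is correct. Otherwise it moves by at most $\theta n_s$, and $\lambda_k\ge1$. Over the window it therefore moves by at most $n_sp_t/\tau\le1/8$. So, at each clean step, the held register of $b_k$ is within $1/4$ of the value that the held register of the memory had at the start of the window. Consequently $S^0(b_k)=s_t$ at all clean steps of $I_t$, and $S^1(b_k)$ has a common value $s'$ at all clean steps of $J_t$.

At the end of a window, the memory is a convex combination of the earlier words and of the zero vector. Terms from before the window have total weight at most $(1-\theta)^{L_0}\le e^{-\omega/\tau}\le1/8$. The steps of the window that are not clean have weight at most $8p_t/\tau\le1/8$. Its clean steps therefore have weight at least $3/4$, and in particular they exist.

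At the end of $I_t$ we have $\|s'-S^1(\mu)\|_1\le1/4$. This distance is the weighted mean of the Hamming distances between $s'$ and the registers $S^1$ in the combination. So the terms with $S^1=s'$ have weight at least $3/4$, and one of them is a clean step of $I_t$. By V1, $s'\in\mathcal S(s_t)$. By V1 again, $S^0(b_k)=s'$ at the clean steps of $J_t$. These have weight at least $3/4$ at the end of $J_t$, so $s_{t+1}=s'$. This proves the claim.

Let $\gamma^{tL}\mathcal G_t$ be the contribution of round $t$ to $\mathcal G$. Since $8W\xi^2\ge K$, the two penalty terms of \eqref{eq:G} contribute at most $-Kp_t/2+8K\xi=-Kp_t/2+O(\eta)$ to $\mathcal G_t$.

The first term of \eqref{eq:G} is bounded in absolute value by $(n_b+1)/\omega$. It vanishes at the clean steps of $I_t$, and it is at most $2/\omega$ at the clean steps of $J_t$. Replacing its values at the steps that are not clean by any numbers in $[-2/\omega,2/\omega]$ changes $\mathcal G_t$ by at most $32(n_b+1)p_t/\omega$. By the choice of $K$, this change and the penalty together contribute at most $-2^9n_sp_t/\tau+O(\eta)$.

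If the claim applies, we conclude from it and from \eqref{eq:hedge} that
\[
\mathcal G_t\le\psi(s_{t+1})+y^{(t)}z(s_{t+1})+O(\eta)\le a_t-a_{t+1}+O(\eta).
\]
If it does not, then $\mathcal G_t\le2-8+O(\eta)$, and the same bound holds because $a_t-a_{t+1}\ge-1$. The weights $\gamma^{tL}$ are nonincreasing and the $a_t$ are nonnegative. Summation gives $\mathcal G\le a_0+O(\varepsilon)$.

(ii) Let $z_1$ maximize $v_z(0)+y_0z$, and let $z_2,z_3,\dots$ be independent fair signs. Put $s_0=0$, and let $s_{t+1}$ be a maximizer in \eqref{eq:game} for $v_{z_{t+1}}(s_t)$. The adversary plays the valid words with
\[
(c,S^0,S^1)=
\begin{cases}
(0,s_t,\min\mathcal S(s_t))&\text{on $I_t$, before its last $L_0$ steps},\\
(0,s_t,s_{t+1})&\text{on the last $L_0$ steps of $I_t$},\\
(1,s_{t+1},s_{t+1})&\text{on $J_t$},
\end{cases}
\]
where the minimum is lexicographic. In $I_0$ we have $\Lambda=0$. At any later step, the held register has had its current value for at least $L_0$ steps. Hence $K\Lambda\le Kn_se^{-\omega/\tau}\le2Kn_s\tau^2/\omega^2=O(\eta)$, and there is no other penalty. By \eqref{eq:weights}, the terms $b_{k,\psi}$ contribute at least $(1-\varepsilon)v_{z_1}(0)$ in expectation.

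The remaining terms of $\mathcal G$ are
\[
\frac{y_0}{L_0}\sum_{k<N}\gamma^k\chi(b_k)+\sum_{j<N}\gamma^j\bigl(u_jY_j+\eta Lu_j^2\bigr),
\qquad Y_j=\frac1{L_0}\sum_{j<k<N}\gamma^{k-j}\chi(b_k).
\]
Since $\chi(b_k)$ is $z_{t+1}$ on $J_t$ and zero off the pulses, the first sum has mean $y_0z_1+O(\omega)$. Given $b_0,\dots,b_j$, the conditional mean of $Y_j$ is zero unless $j$ is among the last $2L_0$ steps of a round. At those steps it is at most $1$ in absolute value, so $\E[u_jY_j+\eta Lu_j^2]\ge-1/(4\eta L)$. The loss per round is $O(\omega/\eta)=O(\eta)$. This proves (ii).
\end{IEEEproof}

\subsection{Realization with Gaussian noise}

The bits of a word will circulate in a cyclic shift register that is fed by one noise coordinate. For the system to be time invariant, its cost must be invariant under the shift.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sim}]
(\emph{Shift-invariant forms}) For $i=1,\dots,n_b$, place bit $i$ in the cell
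\[
j_i=4(i+2n_bi^2)+\tfrac12(1-\chi_i)
\]
of $\mathbb Z_p$, where $p=4\max_ij_i$. A word $b$ is represented by the vector $[b]\in\{\pm1\}^p$ with entry $2b_i-1$ in cell $j_i$ and entry $-1$ in the unused cells.

For $i\ne l$, the number $(l-i)+2n_b(l^2-i^2)$ is nonzero and determines the pair $(i,l)$. Indeed, its residue modulo $2n_b$ gives $l-i$, and then its value gives $l+i$. Hence, modulo $p$, the differences $j_l-j_i$ with $i\neq l$ are at distance at least $2$ from one another and from $0$.

Write $\nabla f(j)=\frac12(f(j)-f(j+1))$, and let $e_j$ denote the coordinate vectors of $\R^p$. Suppose that $f=[b]$, and that $\bar f$ is a constant vector plus $2\sum_i\mu_ie_{j_i}$. Then $\nabla f=\sum_ib_i(e_{j_i}-e_{j_i-1})$, and likewise for $\bar f$ with $\mu$ in place of $b$. Therefore
\[
\tfrac12\sum_j\nabla f(j)\,\nabla\bar f(j+j_l-j_i)=b_i\mu_l\quad(i\ne l),\qquad
\chi(f):=\tfrac12\sum_j(-1)^j\nabla f(j)=\chi(b).
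\]
Using $f$ in place of $\bar f$ gives $b_ib_l$. Linear and constant terms can be written as such products by means of the constant bit and its duplicate. We obtain a shift-invariant quadratic form $\Gamma(f,\bar f)$, with no term quadratic in $\bar f$, such that for these arguments
\[
\Gamma(f,\bar f)=b_\psi/\omega-K\bigl(\Xi(b)+\Lambda(b,\mu)\bigr).
\]
Fix an integer $C$ with $|\Gamma(f,\bar f)+y\chi(f)/\omega|\le C\|f\|(\|f\|+\|\bar f\|+|y|)$ for all arguments.

(\emph{The plant}) We describe the plant in a frame that moves with the shift. Start from $f_0=\bar f_0=0$. At step $k$, only the cell $j=k\bmod p$ of $f$ changes:
\[
f_{k+1}(j)=(1-\delta)f_k(j)+\delta Z_k,\qquad
\bar f_{k+1}=(1-\theta)\bar f_k+\theta f_k,\qquad y_{k+1}=y_k+u_k.
\]
Let $r^0\in\{0,\pm1\}^p$ agree with $[b]$ in the unused and frozen cells, and vanish in the others. Let $j_c$ be the cell of the clock bit, fix a rational $\widehat\kappa\in[\kappa,2\kappa]$, and define the reference
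\[
r_k=\widehat\kappa\bigl(Dr^0+\tfrac12W\sigma_ke_{j_c}\bigr).
\]
This is a linear function of an autonomous state in $\R^{3p}$, of which one part is constant and the other two rotate by the angle $2\pi/L$ at each step. The string $\iota$ enters only through the initial value of this state. Take $P_f=0$ and
\begin{equation}\label{eq:cost}
\ell=D\|f\|^2+r^\intercal f+\|r\|^2+\Gamma(f,\bar f)+\frac{y\chi(f)}{\omega}
+\frac{C^2}{D}\bigl(\|\bar f\|^2+y^2\bigr)+\eta L^2u^2.
\end{equation}
For $D\ge2C+1$ this form is positive semidefinite, because $C\|f\|t\le D\|f\|^2/4+C^2t^2/D$ and $|r^\intercal f|\le\|r\|^2+\|f\|^2/4$.

To pass to the fixed frame, shift each vector in $\R^p$ by $k$ cells, and multiply $y_k$ and $u_k$ by $(-1)^k$. The dynamics become time invariant. The cost is unchanged, since $\chi(f)$ changes sign under a shift and the other forms are invariant. With $e$ the coordinate vector of $y$, assertion (i) holds.

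The actual instance differs from this nominal plant in two ways. Every state coordinate that is not driven by $Z_k$ receives independent noise of standard deviation $\varepsilon'$. In addition, the rotation is replaced by a rational contraction, and the initial reference state by a rational vector, both within $\varepsilon'$. The block of $A$ acting on $(f,\bar f)$ has absolute row sums at most $1$, and the other blocks are contractions, so $\|A^k\|\le n_x$.

For any fixed inputs, these two changes move $x_k$ by a vector whose squared norm has nested risk at most $\varepsilon'^2(k+1)^2$ times a polynomial in $n_x,D,W$. The coefficients of this polynomial may depend on $\kappa$ and $\nu$. We choose $D$, $\delta$, $L$ and $\varepsilon'$ in this order.

(\emph{Cost on the cube}) From now on, divide all states and inputs by $\kappa$, and put $\varrho=\widehat\kappa/\kappa$. Write $\mathcal J=L^{-1}\sum_{k<N}\gamma^k\ell(x_k,u_k)$, so that the true total cost is $\kappa^2L\mathcal J$. Let $|y_0|\le1$ in these units.

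Given any sequence $F_k\in[-1,1]^p$, let $\mathcal J(F)$ be the value of $\mathcal J$ when $f_k$ is replaced by $F_k$, the vector $\bar f_k$ is obtained by filtering $F$, and $y_k$, $r_k$ are nominal. If $F_k=[b_k]$, then comparison of \eqref{eq:G} and \eqref{eq:cost} gives
\begin{equation}\label{eq:identity}
\mathcal J([b])=\mathcal J_0+\mathcal G+\frac{C^2}{DL}\sum_{k<N}\gamma^k\bigl(\|\bar f_k\|^2+y_k^2\bigr),
\end{equation}
where
\[
\mathcal J_0=\frac1L\sum_{k<N}\gamma^k\bigl(Dp+\varrho D\|r^0\|_1+\|r_k\|^2+\tfrac12\varrho W|\sigma_k|\bigr)
\]
depends neither on the words, nor on the inputs, nor on $y_0$.

For general $F_k$, define $b_k$ by rounding the cells that are neither unused nor frozen to the nearest sign. Put $d_k=\|F_k-[b_k]\|_1$. Since $t^2\le|t|$ on $[-1,1]$,
\[
D\|F_k\|^2+\varrho D(r^0)^\intercal F_k\le Dp+\varrho D\|r^0\|_1-Dd_k.
\]
For $|y|\le1$, the sum of $\Gamma$, the bet term and the clock term is Lipschitz in $(f,\bar f)$ on the cube, in the $\ell^1$ norm. Its constant $C_1$ is polynomial in $p,C,W$ and does not depend on $D$. The discounted sum of the $\ell^1$ distances between the filtered versions of $F$ and $[b]$ is at most $\sum_k\gamma^kd_k$. Choose an integer $D\ge\max\{2C+1,\,2C_1,\,C^2(p+1)/\eta\}$. Then
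\begin{equation}\label{eq:round}
\mathcal J(F)\le\mathcal J_0+\mathcal G+O(\varepsilon)\qquad\text{whenever all }|y_k|\le1.
\end{equation}

Let $C_2$ bound both $\|Q\|$ and $\mathcal J_0+3$. By \eqref{eq:weights}, it can be chosen independently of $\delta$, $L$, $\varepsilon'$ and $N$. Since $\mathcal J^{1/2}$ is a seminorm, for the same inputs we have
\begin{equation}\label{eq:perturb}
|\mathcal J^{1/2}-\mathcal J(F)^{1/2}|\le(C_2\mathcal E)^{1/2}.
\end{equation}
Here $\mathcal E$ is $L^{-1}$ times the discounted sum of squared distances between the actual states and those used in $\mathcal J(F)$. By Jensen's inequality, filtering does not increase such a sum.

Put $\delta'=pT\delta(1+\nu/\kappa^2)/\varepsilon$, and choose $\delta$, the reciprocal of an integer, so that $C_2^2\delta'\le\varepsilon^2$. Choose $L\ge p/\delta^3$. Lastly, choose $\varepsilon'$ so small that the differences between the actual and nominal plants add only $O(\delta')$ to $\NR[\mathcal E]$. This is possible uniformly in $N$, since $\sum_{k<N}\gamma^k(k+1)^2=O((TL/\varepsilon)^3)$.

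(\emph{Upper bound}) Let $F_k$ be the nominal $f_k$ clipped to $[-1,1]^p$. It is determined by $g_0,\dots,g_{k-1}$. Each cell of $f_k$ equals $\kappa^{-1}\sum_ia_iZ_i$ with $a_i\ge0$, $\sum_ia_i\le1$ and $\sum_ia_i^2\le\delta$. Lemma~\ref{lem:lln}(i) gives $\NR[\|f_k-F_k\|^2]\le p\nu\delta/\kappa^2$, and so $\NR[\mathcal E]=O(\delta')$.

Apply the rule of Proposition~\ref{prop:ideal}(i) to the words obtained by rounding $F_k$. By \eqref{eq:round}, $\mathcal J(F)\le\mathcal J_0+M(y_0)+O(\varepsilon)$ for every noise realization. Now \eqref{eq:mink}, \eqref{eq:perturb} and the choice of $\delta$ give
\[
\NR[\mathcal J]\le\mathcal J_0+M(y_0)+O(\varepsilon).
\]

(\emph{Lower bound}) Fix any input policy with finite cost. Draw the words $b_k$ as in Proposition~\ref{prop:ideal}(ii), and put $F_k=[b_k]$ and $\varsigma_k=F_k(k\bmod p)$. Use Lemma~\ref{lem:lln}(ii) with $\kappa'\ge(1-\delta)\kappa$, and average over the words. This gives $\NR[\mathcal J]\ge\E\mathcal J$. Under this joint law, $u_k$ is a function of $b_0,\dots,b_{k-1}$ and of randomness independent of the words. By \eqref{eq:identity} and Proposition~\ref{prop:ideal}(ii),
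\[
\E\mathcal J(F)\ge\mathcal J_0+M(y_0)-O(\varepsilon).
\]

Given the words, each cell of the nominal $f_k$ has variance at most $\nu\delta/\kappa^2$. If the word has been constant for $p/\delta^2$ steps, then the mean of that cell is within $\delta+2(1-\delta)^{1/\delta^2}=O(\delta)$ of the corresponding cell of $F_k$. The other steps follow time $0$ or a change of word. There are $O(p/\delta^2)=O(\delta L)$ of them per round, and at those steps the two numbers differ by at most $2$. Hence $\E\mathcal E=O(\delta')$. By \eqref{eq:perturb} and Minkowski's inequality,
\[
\NR[\mathcal J]\ge\mathcal J_0+M(y_0)-O(\varepsilon).
\]

(\emph{Conclusion}) The two bounds show that
\[
V_N^\star(x^\iota+\kappa y_0e)=\kappa^2L\bigl(\mathcal J_0+M(y_0)+O(\varepsilon)\bigr).
\]
Subtracting the case $y_0=0$ gives assertion (ii). In setting (b), let $N\to\infty$. The dimension is $5p+1$. Each parameter, or its reciprocal, is bounded by a polynomial in the preceding ones, in $T$ and in the circuit size. All data therefore have length polynomial in the circuit size and $\log T$, and they can be computed within such a time bound.
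\end{IEEEproof}

\section{Short horizons and constant-factor approximations}\label{sec:short}

We now take $N$ to be written in unary. Let $J_\pi$ denote the nested cost of a controller $\pi$, and $J_{\rm LQR}$ that of the risk-neutral Riccati feedback. A controller of \emph{size} $m$ is a Boolean circuit with $m$ gates. It reads the time and the states so far, rounded down to multiples of $2^{-m}$ and clipped to $[-2^m,2^m]$. It outputs an input in the same format.

\begin{theorem}[Short horizons]\label{thm:short}
There is an absolute constant $c>1$ with the following property. Let Assumption~\ref{ass} hold, and consider single-input instances with $\gamma=1$, $x=0$, nilpotent $A$ and unary $N$.
\begin{enumerate}[label=(\roman*)]
\item It is $\PSPACE$-hard to compute a number between $V_N^\star(0)$ and $cV_N^\star(0)$.
\item Suppose $\PSPACE\ne\Sigma_2^p$. For every $\eta>0$ and every polynomial $m(\cdot)$, there are infinitely many instances on which $J_{\rm LQR}\ge cV_N^\star(0)$, and $J_\pi\ge(1-\eta)J_{\rm LQR}$ for all controllers of size at most $m(s)$. Here $s$ is the size of the instance.
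\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(\emph{A quadratic game}) The main theorem of \cite{CFLS} gives a polynomial-time reduction of a $\PSPACE$-complete language to the following problem. Bits are set in a prescribed order, some by a player and the others by fair coins. There is a list of tests, each depending on $O(1)$ bits. In a yes-instance, the player can ensure that all tests pass. In a no-instance, the expected fraction of passed tests is bounded away from $1$ by an absolute constant, under every strategy.

For each test and each pattern that it accepts, append a player bit $\zeta\in\{0,1\}$ and the term $\zeta(1-H)$, where $H$ is the Hamming distance between the tested bits and the pattern. The maximum over the new bits of the sum of these terms is the number of passed tests. Divide by the number of tests and pass to variables in $\{\pm1\}$. Multiply the linear terms by a new first player variable. Flipping this variable amounts to flipping all the others, so the value is unchanged.

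After dropping the constant term and scaling, we have $F(a)=\sum_{i<j}c_{ij}a_ia_j$ on $\{\pm1\}^n$, a set $\mathcal C$ of coin positions, and a number $\beta\in[0,1]$ with $F\le\beta$. We also have weights $d_i>0$ with $d_i\ge\sum_j|c_{ij}|$ and $\sum_id_i=1$, where $c_{ji}=c_{ij}$. The value of the game is $\beta$ in a yes-instance. It is at most $\beta-\varepsilon_1$ in a no-instance, for an absolute rational $\varepsilon_1\in(0,1)$. Put $W=1/\varepsilon_1$ and
\[
\Psi(a,u)=F(a)+\sum_id_ia_i^2+W\sum_{i\in\mathcal C}d_i(a_i-u_i)^2,\qquad
M_0=\beta+1+W\sum_{i\in\mathcal C}d_i.
\]
The form $\Psi$ is positive semidefinite, and $1\le M_0\le W+2$. Call the bets $u_i$ \emph{causal} if $u_i$ depends only on $a_1,\dots,a_{i-1}$. We need three facts.

First, $\Psi(a,0)\le M_0$ on $[-1,1]^n$, because $F$ is multilinear. Second, in a yes-instance, optimal play gives $\E\Psi\ge M_0$ against all causal bets, because $\E(a_i-u_i)^2\ge1$ for a fair coin. Third, in a no-instance there are causal bets in $[-1,1]$ with
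\begin{equation}\label{eq:no}
\Psi\le M_0-\tfrac34\varepsilon_1\qquad\text{on }[-1,1]^n.
\end{equation}

To prove the third fact, let $v_i(a_1,\dots,a_i)$ be the value of the remaining game with payoff $F$, for a real prefix in $[-1,1]^i$. It is convex and $d_j$-Lipschitz in each $a_j$ separately, since maxima and averages preserve these properties. At a player position, $v_i\le v_{i-1}$. At a coin position, $v_i\le v_{i-1}+\Delta_ia_i$, where $\Delta_i$ is half the difference of the values at $a_i=1$ and $a_i=-1$. In particular $|\Delta_i|\le d_i$. The bet $u_i=\Delta_i/(2Wd_i)$ gives
\[
v_i+Wd_i(a_i-u_i)^2\le v_{i-1}+Wd_i+d_i/(4W).
\]
Summing over $i$ proves \eqref{eq:no}.

(\emph{The plant}) Divide $N=nL$ steps into $n$ blocks of length $L$. The state consists of two shift registers of length $N$, which record the $Z_k$ and the inputs. The other noise coordinates and $R$ are small, and $Q=0$. The terminal cost is $\Psi$, with $a_i$ the recorded average of $Z_k$ over block $i$, and $u_i$ the recorded input at the first step of that block. Each bet is compared only with zero-mean noise that is still to come. The LQR input is therefore zero.

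Fix a small constant $\eta'>0$. Choose $L$ polynomially large, and $R$ and the other noise levels polynomially small. Divide the block averages by $\kappa$, clip them to $[-1,1]$, and use $\kappa$ times the bets above. Lemma~\ref{lem:lln}(i) and \eqref{eq:mink} give
\begin{equation}\label{eq:shortupper}
J_{\rm LQR}\le(1+\eta')\kappa^2M_0,\qquad
V_N^\star(0)\le(1+\eta')\kappa^2\bigl(M_0-\tfrac34\varepsilon_1\bigr),
\end{equation}
where the second inequality holds for no-instances.

Conversely, fix a controller $\pi$ and $a\in\{\pm1\}^n$, and use Lemma~\ref{lem:lln}(ii) with $\varsigma_k=a_i$ on block $i$. Divide the $i$th bet by $\kappa'$, clip it to $[-1,1]$, and let $\bar u_i$ be its mean. The $\bar u_i$ are causal. The noise in the $i$th squared term of $\Psi$ is independent of the $i$th bet, and clipping can only bring a bet closer to $a_i$. Jensen's inequality therefore gives
\begin{equation}\label{eq:shortlower}
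J_\pi\ge\kappa'^2\,\Psi(a,\bar u).
\end{equation}
By the second fact, $V_N^\star(0)\ge\kappa^2M_0$ in a yes-instance. Together with \eqref{eq:shortupper}, this proves (i) for $c=1+\varepsilon_1/(2W+4)$ and small $\eta'$.

(\emph{Small controllers}) Suppose that (ii) fails for some $\eta$ and $m(\cdot)$, and take $\eta'$ small enough. By \eqref{eq:shortupper}, all but finitely many no-instances then have a controller of polynomial size with $J_\pi\le(1-\eta'')\kappa^2M_0$, for a constant $\eta''>0$. When $J_{\rm LQR}<cV_N^\star(0)$, this is the zero controller. For $\kappa'$ close to $\kappa$, \eqref{eq:shortlower} gives $\Psi(a,\bar u)\le(1-\eta''/2)M_0$ for every $a$.

By Hoeffding's inequality and a union bound over the prefixes of $a$, polynomially many fixed noise samples estimate every $\bar u_i$ to any prescribed constant accuracy. These samples can be stored in a circuit. Indeed, each state coordinate is a noise term plus a multiple of $2^{-m}$. It suffices to store this term, rounded and clipped, for both signs of the relevant $a_i$.

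So there is a circuit of polynomial size that produces causal bets with $\Psi<M_0$ for all $a\in\{\pm1\}^n$. By the second fact, no such circuit exists for a yes-instance. The existence of the circuit is a $\Sigma_2^p$ statement. Since $\PSPACE$ is closed under complement, $\PSPACE=\Sigma_2^p$.
\end{IEEEproof}

\section{Matching upper bounds}

\begin{proposition}[Average value-at-risk]\label{prop:upper}
Let $\rho=\AVaR_\alpha$ with a fixed rational $\alpha\in(0,1)$, and let $\gamma=1$. On instances of size $s$, both $V_N^\star(x)$ and $\pi_N^\star(x)$ can be computed with error $2^{-j}$ in time $2^{\operatorname{poly}(s,j)}$. If $N$ is unary, they can be computed in space $\operatorname{poly}(s,j)$. For this risk measure, the tasks in setting (a) of Theorem~\ref{thm:main} are therefore $\EXP$-complete, and the task in Theorem~\ref{thm:short}(i) is $\PSPACE$-complete.
\end{proposition}

\begin{IEEEproof}
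Call a number \emph{moderate} if it is at most $2^{\operatorname{poly}(s,j)}$. Since $A$ is power bounded, the zero input has moderate cost. For $X\ge0$ we have $\AVaR_\alpha[X]\le\E X/(1-\alpha)$. By \eqref{eq:mink}, at a negligible change in value we may replace each coordinate of $g_k$ by a symmetric quantization of it, with moderately many equiprobable rational values of moderate size.

Consider the quantized problem. Using the same inputs from two initial states shows that $(V_i^\star)^{1/2}$ has a moderate Lipschitz constant, uniformly in $i\le N$. By convexity and $\rho\ge\E$, an optimal input $u$ satisfies
\[
V_{i+1}^\star(x)\ge\ell(x,u)+V_i^\star(Ax+Bu).
\]
Along an optimal trajectory, the square root of the value thus grows by a moderate amount per step at most. As $R\succ0$, the optimal inputs have a moderate bound, which we may impose as a constraint. All states then have moderate norm too.

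Round the inputs, and the state after each step, to a grid. Along every noise path, the cost changes by at most a moderate multiple of the mesh. A mesh with moderate reciprocal therefore suffices, and we are left with moderately many states, inputs, noise values and stages. Evaluate \eqref{eq:dp} on these grids, using
\[
\AVaR_\alpha[X]=\min_t\{t+\E(X-t)_+/(1-\alpha)\}
\]
with $t$ on a grid. Rounding errors add up over the stages, because $\AVaR_\alpha$ is nonexpansive in the supremum norm. Tabulation takes moderate time. Depth-first evaluation takes polynomial space when $N$ is unary.

The same computation with the first input fixed evaluates the objective in \eqref{eq:dp}. This objective is strongly convex, so a grid search locates its minimizer.
\end{IEEEproof}

\section{Conclusions and future work}
Replacing the expectation by any risk measure that satisfies Assumption~\ref{ass} turns the Gaussian LQ regulator into a provably intractable problem for long horizons. Convexity, time invariance, a single input and the absence of constraints do not prevent the residual in \eqref{eq:structure} from encoding an exponentially long game. For short horizons, even constant-factor approximation is PSPACE-hard. General guarantees of arbitrary accuracy in polynomial time will therefore need further hypotheses, such as a small state dimension or a short closed-loop memory.

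Three questions remain. Our construction takes its clock from the initial state, so it does not cover the long-run average cost of a stable plant. We have not proved an exponential-time upper bound in setting (b). Finally, we have not determined the largest constant $c$ for which Theorem~\ref{thm:short} holds.

\begin{thebibliography}{99}
\bibitem{Rus} A. Ruszczy\'nski, ``Risk-averse dynamic programming for Markov decision processes,'' \emph{Math. Program.}, vol.~125, 2010.
\bibitem{SV} P. Sopasakis and E. E. Vlahakis, ``Value function approximations for risk-averse linear-quadratic optimal control,'' arXiv:2611.36720, 2026.
\bibitem{Jac} D. H. Jacobson, ``Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{Tas} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn, ``Distributionally robust linear quadratic control,'' in \emph{Proc. NeurIPS}, 2023.
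\bibitem{CL} M. P. Chapman and L. Lessard, ``Toward a scalable upper bound for a CVaR-LQ problem,'' \emph{IEEE Control Syst. Lett.}, vol.~6, 2022.
\bibitem{Lan} G. Lan, ``Complexity of stochastic dual dynamic programming,'' \emph{Math. Program.}, vol.~191, 2022.
\bibitem{Lec} V. Lecl\`ere, ``SDDP has polynomial iteration complexity in the horizon,'' arXiv:2610.12713, 2026.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{DS} M. Dyer and L. Stougie, ``Computational complexity of stochastic programming problems,'' \emph{Math. Program.}, vol.~106, 2006.
\bibitem{HKW} G. A. Hanasusanto, D. Kuhn, and W. Wiesemann, ``A comment on `Computational complexity of stochastic programming problems','' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{Lit} M. L. Littman, ``Probabilistic propositional planning: Representations and complexity,'' in \emph{Proc. AAAI}, 1997.
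\bibitem{Bal} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez, and M. Shirmohammadi, ``On the complexity of value iteration,'' in \emph{Proc. ICALP}, 2019.
\bibitem{Wang} J. Wang, Y. Wang, B. Li, J.-P. Liu, and Z. Ji, ``Near-optimal quantum algorithm and complexity analysis for Riccati problems,'' arXiv:2609.37207, 2026.
\bibitem{Pap} C. H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.}, vol.~31, 1985.
\bibitem{GKR} S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' \emph{J. ACM}, vol.~62, no.~4, 2015.
\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, and P. Shor, ``Random debaters and the hardness of approximating stochastic functions,'' \emph{SIAM J. Comput.}, vol.~26, 1997.
\bibitem{ShV} G. Shafer and V. Vovk, \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.
\bibitem{Bra} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theor. Comput. Sci.}, vol.~138, 1995.
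\bibitem{Ros} I. G. Rosenberg, ``Reduction of bivalent maximization to the quadratic case,'' \emph{Cahiers Centre \'Etudes Rech. Op\'er.}, vol.~17, 1975.
\bibitem{CGV} B. Codenotti, I. Gerace, and S. Vigna, ``Hardness results and spectral techniques for combinatorial problems on circulant graphs,'' \emph{Linear Algebra Appl.}, vol.~285, 1998.
\bibitem{FPSS} X. Fang, S. Peng, Q.-M. Shao, and Y. Song, ``Limit theorems with rate of convergence under sublinear expectations,'' \emph{Bernoulli}, vol.~25, 2019.
\bibitem{AB} S. Arora and B. Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge Univ. Press, 2009.
\bibitem{Kus} S. Kusuoka, ``On law invariant coherent risk measures,'' \emph{Adv. Math. Econ.}, vol.~3, 2001.
\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming}, 3rd ed. SIAM, 2021.
\bibitem{AP} A. Ahmadi-Javid and A. Pichler, ``An analytical study of norms and Banach spaces induced by the entropic value-at-risk,'' \emph{Math. Financ. Econ.}, vol.~11, 2017.
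\end{thebibliography}

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:lln}]
(i) For $t\ge0$, let $\phi_t(x)=(|x|-t)_+^2$. Its derivative is $2$-Lipschitz, so
\[
\phi_t(x+aZ)\le\phi_t(x)+a\phi_t'(x)Z+a^2Z^2.
\]
We have $\rho(bZ)=\kappa|b|$ for all real $b$, and $|\phi_t'(x)|=2(|x|-t)_+$. For $t\ge\kappa|a|$, coherence gives
\[
\rho[\phi_t(x+aZ)]\le\phi_t(x)+2\kappa|a|(|x|-t)_++\nu a^2\le\phi_{t-\kappa|a|}(x)+\nu a^2.
\]
Apply this for $k=N-1,\dots,0$, starting from $t=\kappa\sum_k|a_k|$. The process ends at $\phi_0(0)+\nu\sum_ka_k^2$, which is the stated bound.

(ii) For $h\in\mathcal H$, consider the law with density $h\circ\Phi$ relative to $\mathcal N(0,1)$. Its mean is $\int_0^1h\,\Phi^{-1}$, and the supremum of these means is $\kappa$. For any $Y\ge0$ defined jointly with $Z$, the Hardy--Littlewood inequality gives
\[
\E[h(\Phi(\pm Z))\,Y]\le\int_0^1h(t)F_Y^{-1}(t)\,\mathrm dt\le\rho(Y).
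\]
Taking $Y=Z^2$ bounds the second moment. Applying the inequality at each stage, and using monotonicity, gives $\E_\varsigma[X]\le\NR[X]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:games}]
We use the following theorem of \cite{GKR}. Every language in $\mathsf P$ has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.

Padding the inputs of a language in $\EXP$ to length $2^{\operatorname{poly}(n)}$ gives a language in $\mathsf P$. On the padded version of $\iota$, its verifier takes $2^{\operatorname{poly}(n)}$ steps and has configurations of $\operatorname{poly}(n)$ bits. Each symbol of the padded input is computed from $\iota$ and the head position by a circuit of polynomial size. So is each transition of the verifier, given one coin and one bit from the prover.

A state of the game stores such a configuration, the coin and reward bits, a constant number of flags, and a counter. The counter starts at zero, increases by one per round, and stops at $T$, which exceeds the running time by at least $3$. Larger counter values are treated as $T$.

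If the first coin is $+1$, the following rounds run the verifier. It uses the coins of the game, and the player supplies the bits of the prover. If the first coin is $-1$, the game accepts unless the next two coins are both $-1$. The reward bit is set only on the transition from counter value $T-1$ to $T$, and only upon acceptance. Malformed states move to rejecting ones, with the same rule for the counter.

This is a circuit game. Its value after a first coin $+1$ is the maximal acceptance probability of the verifier, and its value after a first coin $-1$ is $3/4$.
\end{IEEEproof}

\end{document}
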